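# BOUNDEDLY MANY CAPTIONS CAN REPLACE HEARING WHEN THE USER'S STATE IS FIXED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spoken agent can be given the user's voice, or a transcript on which a listener has written occasional captions about the voice. We ask how many captions make the two nearly equivalent. The setting is a finite two-channel conversation in which the law of the voice is known and the listener shares a random seed with the agent. If the user's hidden state takes $k$ values and does not change, then $(k\log(2/\varepsilon))^{O(1)}/\varepsilon$ short captions suffice to lose at most $\varepsilon$, for every policy and every task with payoffs in $[0,1]$. This number does not depend on the length of the conversation, although the agent acts at every turn and its acts steer what is said next. Some problems require $\Omega(k/\varepsilon)$ captions. If the state changes a bounded number of times on average, the worst-case number becomes $D/\varepsilon^2$, where $D$ bounds the total squared Hellinger contrast between the states' voices. This rate holds up to logarithms and to factors polynomial in $k$ and in the number of changes. The upper bounds come from a synthesizer that borrows evidence from a small reserve and repays it at the next caption.

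## 1 INTRODUCTION

There are two ways to let a language model use a caller's voice. One passes it the audio. The other keeps a text model and has a separate listener annotate the transcript, much as a playwright adds stage directions. The second design is easier to inspect and reuses existing text agents. The concern is that the annotation leaves out something a later decision needs.

Measurements point both ways. Liu et al. (2026) find that a written description of the user's state, inferred from audio, recovers nearly all of an oracle's gain. Mangla (2026) finds that emotion and sound-event tags move a transcript-based system only slightly. Neither result says what the best annotation could achieve, or how much of it is needed.

Anonymous (2027) bounds what is at stake. If the voice carries $I$ nats about the hidden state beyond the words, hearing gains at most $\sqrt{I/2}$ on payoffs in $[0,1]$. Once that ceiling is worth collecting, the next question is whether the agent has to hear in order to collect it. The ceiling does not answer this. Applied to $N$ silent stretches of $I/N$ nats each, it bounds the loss by $\sqrt{NI/2}$, which worsens as captions are added. The difficulty is that the agent must keep acting between captions, on evidence it has not yet received.

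**Captions in place of hearing.** We construct a captioner, which hears, and a synthesizer, which reads the captioned transcript and produces a voice at every turn. Any hearing policy can run on that voice. The joint law of the hidden state and the whole conversation then stays within $\varepsilon$ of its law under the real voice. The construction needs the law of the voice given the state, and a shared seed. It does not use the prior, the law of the words, the task or the policy.

**Findings.** For a fixed state with $k$ values, the number of captions needed is $1/\varepsilon$, up to factors polynomial in $k$ and $\log(1/\varepsilon)$. The horizon, the vocabulary, the acts and the size of the audio alphabet do not enter.

For a state that changes a bounded number of times on average, the rate is $D/\varepsilon^2$, up to similar factors. The total contrast $D$ can grow with the horizon, so the restriction to a fixed state cannot simply be dropped. One brief expected change of affect can force a caption on a quarter of all turns, even when the ceiling is $O(\varepsilon^2)$ nats.

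Section 2 states the results, Section 3 gives the construction, and Appendix A contains the proofs.

## 2 PROBLEM FORMULATION

**The problem.** We use the two-channel model of Anonymous (2027), with more general payoffs. States, acts, words and voices lie in finite sets, and there are $k\ge2$ states. At turn $t\le H$ the agent takes an act $a_t$. The user moves to a state $x_t$ and says words $w_t$. The laws of both may depend on the states and the transcript so far, but not on earlier voices. Her voice is then drawn as
$$z_t\sim p_{t,x_t}.$$
The *voice law* $(p_{t,x})_x$ is a known function of the transcript $(a_1,w_1,\dots,a_t,w_t)$. A final act $a_{H+1}$ follows the last reply. A conversation that ends early is padded with blank turns.

A hearing policy chooses each act from the transcript and the voices so far. A *task* is any payoff $G(x_{1:H},a_{1:H+1},w_{1:H})\in[0,1]$. After rescaling by their range, the returns of Anonymous (2027) are tasks.

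**Definition 1 (Captioning scheme).** A scheme consists of a captioner and a synthesizer that share a random seed. After each reply the captioner, which has seen the transcript and all voices so far, either stays silent or attaches a binary string to that turn. The synthesizer then produces a voice $\tilde z_t$ from the seed and the captioned transcript, and the policy receives $\tilde z_t$ in place of $z_t$. The scheme has *error* $\varepsilon$ if, for every hearing policy, the law of $(x,a,w,\tilde z)$ is within total variation $\varepsilon$ of the law of $(x,a,w,z)$ when that policy hears the user.

The synthesizer and the policy together form an agent that reads only text and the seed. With error $\varepsilon$, this agent earns within $\varepsilon$ of the hearing policy on every task.

**A fixed state.** Suppose first that $x_t=\theta$ at every turn. This covers a fixed type together with an unscored affect that is redrawn at each turn given the type and the act, since such an affect can be integrated out.

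**Theorem 1 (Captions for a fixed state).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le\frac12$ and $P=(k\log(2/\varepsilon))^C$. For every voice law on $k$ states there is a scheme that writes at most $P/\varepsilon$ captions, of at most $P$ bits each, and has error $\varepsilon$ in every problem with that voice law whose state does not change.*

The voice law is unrestricted. It may vanish under some states, carry arbitrarily little evidence per turn, and change with everything the agent says. The words may also be empty. The theorem therefore applies to any adaptive experiment on $k$ hypotheses: its entire sequence of actions can be reproduced in law, to error $\varepsilon$, from $P/\varepsilon$ messages sent by the sensor.

**A moving state.** Define the *contrast* of turn $t$ by
$$d_t=\max_{x,x'}\sum_z\Big(\sqrt{p_{t,x}(z)}-\sqrt{p_{t,x'}(z)}\Big)^2\in[0,2].$$

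**Theorem 2 (Captions for a moving state).** *Let $D,J\ge1$ and $0<\varepsilon\le\frac12$. Suppose that $\sum_td_t\le D$ on every transcript, and that under every hearing policy the state changes at most $J$ times in expectation. Put $P=(kJ\log(2D/\varepsilon))^C$, with $C$ an absolute constant. Some scheme has error $\varepsilon$ and writes at most $PD/\varepsilon^2$ captions, of at most $P$ bits each.*

**What cannot be improved.** The powers of $\varepsilon$ and $D$ are optimal. This remains true for captions of unlimited length, written for one known task.

**Theorem 3 (Lower bounds).** *There is an absolute $c>0$ such that the following hold for $0<\varepsilon\le c$.*

*(a) For every $k\ge2$ there are a problem with $k$ fixed states and a task on which any captioner and text agent that come within $\varepsilon$ of the best hearing policy use at least $ck/\varepsilon$ captions in expectation. The voices carry at most $\frac12$ nat about the state.*

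*(b) For every $D\ge1$ there are a problem with three states, satisfying the hypotheses of Theorem 2 with $J=2$, and a task on which they use at least $cD/\varepsilon^2$. The voices carry at most $144\varepsilon^2$ nats about the sequence of states.*

In particular, no function of the ceiling and $\varepsilon$ alone bounds the number of captions.

## 3 THE CONSTRUCTION

### 3.1 Can a voice be produced before it is reported?

Yes, if it is faint and the synthesizer holds a reserve of evidence. On $\mathbb R^n$ let
$$g(y)=2^{-n}e^{-\|y\|_1},\qquad g_\lambda(y)=g(y)\,e^{\langle\lambda,y\rangle}\prod_i(1-\lambda_i^2)\quad(\|\lambda\|_\infty<1).$$
These are probability densities. The reserve consists of $m$ *accounts*, ideally independent draws from $g_\lambda$. The parameter $\lambda$ depends on the hidden state and is unknown to the synthesizer.

A *request* is a law $f$ on voices together with a statistic $s(z)\in\mathbb R^n$ satisfying $\mathbb E_fs=0$ and $\|s(z)\|_1\le1$. It asks for a draw from $f_\lambda(z)\propto f(z)e^{\langle\lambda,s(z)\rangle}$. Its *price* is $v=\mathbb E_f\|s\|_1^2\le1$.

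To serve a request, take the first account $y$ that is not frozen. With probability
$$\frac{f(z)\,g(y-s(z))}{(1+v)\,g(y)},\tag{1}$$
answer $z$ and replace $y$ by $y-s(z)$. With the remaining probability, freeze this account and try the next one. If all $m$ accounts are frozen, the reserve *defaults*.

Each request also has a real voice $z_t$, which only the captioner knows. To *repay*, add $s_t(z_t)$ to the account that answered request $t$, for every $t$, and unfreeze all accounts. None of these operations uses $\lambda$.

**Lemma 1 (Repayment restores the reserve).** *The probabilities (1) sum to at most one. Fix $\lambda$, requests $(f_t,s_t)_{t\le T}$ of total price at most $2$, and possible answers $\tilde z_1,\dots,\tilde z_T$. Let the accounts start with law $g_\lambda$ and the real voices have laws $f_{t,\lambda}$, all independently. Let $\mu$ be the law of the repaid accounts, restricted to the event that there is no default and the answers are $\tilde z_1,\dots,\tilde z_T$. Then, with $\Pi=\prod_tf_{t,\lambda}(\tilde z_t)$,*
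$$\mu\le\Pi\cdot g_\lambda^{\otimes m},\qquad \mu(\mathbb R^{mn})\ge\Pi\cdot\big(1-(1-e^{-2})^m\big).$$

Apart from an error exponentially small in $m$, the answers have the right law, and the repaid reserve has its original law and is independent of them. The number $T$ of requests does not appear. This is what removes the horizon from the bounds.

### 3.2 Where does the reserve come from?

A small one can be drawn from the seed, and a larger one can be saved. Accounts drawn from $g$ are within $O(m\eta)$ of accounts with $\|\lambda\|_2=\eta$. Such a reserve covers about $\eta^2$ nats between captions, which leads to the rate $1/\varepsilon^2$.

To reach $1/\varepsilon$, the synthesizer produces a voice unrelated to the state on a hidden fraction $\eta$ of the turns. The real voices of those turns are used to enlarge the reserve. This saves a fraction $\eta$ of the evidence, while the divergence it causes is of order $\eta^2$. The reserve grows in the directions in which evidence arrives, and captions become correspondingly rarer.

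### 3.3 When does the captioner write?

It writes when a voice is too informative to borrow, and when the reserve is due for repayment or enlargement. Label the states $1,\dots,k$. The parameters are $D\ge1$, $0<\eta\le1/(8k)$ and a cap $N$ on the number of captions. Put
$$m=\lceil60\log(D/\eta)\rceil,\qquad\kappa=\frac1{km^3},\qquad\zeta=\frac\kappa k\Big(\frac\eta D\Big)^3.$$

Both parties keep a $k\times n$ matrix $B$ and $m$ accounts in $\mathbb R^n$. State $x$ corresponds to $\lambda_x=B^\top e_x$. Write $\Gamma=BB^\top$ and $|u|_\Gamma^2=u^\top\Gamma^{-1}u$. Initially $B=\eta I_k$ and the accounts are drawn from $g$. The synthesizer takes all its randomness from the seed, so the captioner can follow it.

**One turn.** We drop the index $t$ from the voice law. Let $\bar p=\sum_xp_x$ and
$$F=\{z:0<\max_xp_x(z)\le2\min_xp_x(z)\},\qquad\ell(z)=\big(\log(p_x(z)/p_1(z))\big)_x\quad(z\in F).$$
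Choose $z^\circ\in F$ to minimize
$$\varphi_t=\sum_{z\in F}p_1(z)\min\{1,|\ell(z)-\ell(z^\circ)|_\Gamma^2\},$$
and put
$$r(z)=B^\top\Gamma^{-1}(\ell(z)-\ell(z^\circ)),\qquad Q=\{z\in F:\|r(z)\|_1\le\tfrac12\}.$$
If $F$ is empty, then $Q$ is empty and $\varphi_t=0$. A shared coin shows heads with probability $\eta$. There are three cases.

1. *Save* (heads and $z_t\in F$). The synthesizer draws $\tilde z_t\sim p_1(\cdot\mid F)$. The captioner draws an independent decoy from the same law and puts the decoy and $z_t$ in uniformly random order $(z^+,z^-)$. It stores $b=\frac12(\ell(z^+)-\ell(z^-))$ and the sign $\sigma=\pm1$ marking the real voice.

2. *Borrow* (tails and $z_t\in Q$). The synthesizer serves the request $f=p_1(\cdot\mid Q)$, $s=r-\mathbb E_fr$. Since $\langle\lambda_x,r(z)\rangle=\ell_x(z)-\ell_x(z^\circ)$, we have $f_{\lambda_x}=p_x(\cdot\mid Q)$.

3. *Report* (otherwise). A caption says whether $z_t\in F$ and gives $(p_x(z_t)/\bar p(z_t))_x$ rounded down to multiples of $\zeta$. The synthesizer draws in proportion to $\bar p$ among the voices outside $Q$ that fit this description.

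**Settlement.** A settlement occurs when the prices since the previous one reach $1$, or when the stored vectors satisfy $\sum_i|b_i|_\Gamma^2\ge1$. The captioner repays the accounts.

In the second case it also *enlarges* them. Let $M=\sum_ib_ib_i^\top$ and $U=M^{-1/2}\sum_i\sigma_ib_i$, with the inverse taken on the range of $M$. Let $\hat U\in\mathbb R^{mk}$ consist of $m$ copies of $U$. The captioner draws $y\in\mathbb R^{mk}$ from
$$g(y)\big(1+\operatorname{clip}(\kappa\langle\hat U,y\rangle)\big),\tag{2}$$
where clip truncates to $[-1,1]$. This is a density because the clipped term is odd in $y$. It appends $k$ of these coordinates to each account. It appends to $B$ the columns $B'$ obtained by rounding the entries of $\kappa M^{1/2}$ to multiples of $\zeta$, and it empties the store.

In both cases it then rounds the accounts to a grid of mesh $\zeta$, shifted uniformly at random by the seed. One caption gives the rounded accounts and any new columns.

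The scheme *gives up* on a default, on a voice with $\bar p(z_t)=0$, or when a coordinate to be sent exceeds $m$ in absolute value. It also gives up as soon as the sum of $\|b\|_2^2$ over all saves exceeds $1$, or the cap $N$ would be exceeded. One last caption announces this, and later outputs are arbitrary.

Write $\mathrm{poly}$ for any quantity at most $C(k+D+\log(1/\eta))^C$ with $C$ absolute.

**Proposition 1 (A bounded total contrast).** *Suppose the state is fixed and $\sum_td_t\le D$ on every transcript. For a suitable cap $N=\mathrm{poly}/\eta$, the scheme has error $\mathrm{poly}\cdot\eta$ under each state. Each caption has $\mathrm{poly}$ bits.*

Theorem 1 follows because, whenever the contrast has grown by $O(k^2\log(k/\varepsilon))$, the captioner can safely rule out a state.

**Limitations.** The scheme needs the exact voice law, which an existing text-to-speech system does not supply. The exponent $C$ is large and unoptimized, and the best dependence on $k$ and $J$ is left open. A caption's position in the transcript is not counted among its bits. The lower bounds use tasks that score intermediate acts. Users do not respond strategically to the scheme. The proofs have not been machine-checked.

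## 4 RELATED WORK

**Sparse reports from a sensor.** Event-triggered sampling is well understood for particular processes and losses (Åström & Bernhardsson, 2002; Rabi et al., 2012). For a Wiener process, the optimal squared error is inversely proportional to the sampling rate (Sun et al., 2020), and Theorem 3(a) adapts that effect. Fellouris & Moustakides (2011) use level-triggered messages for a sequential test. Approximate information states cover general control problems, with errors summed over turns (Subramanian et al., 2022). Interactive compression gives lengths that depend only on information (Braverman, 2015), but its simulation faces no deadline at each turn. We know of no earlier bound on the number of messages that is independent of the horizon and holds for every task and adaptive policy. Our notion of error is a real-time form of Le Cam's (1964) deficiency.

**Lineage.** The model and the device of feeding a policy substitute voices come from Anonymous (2027). The reserve is a catalyst, a resource that is used and returned. Catalysts appear in quantum information (van Dam & Hayden, 2003) and in the comparison of experiments (Mu et al., 2021; Farooq et al., 2024). There they enable a conversion, whereas here one allows an experiment to be delivered before it is received. Rule (1) is rejection sampling that reuses its leftover randomness, in the spirit of Fill & Huber (2000). Hiding a few artificial draws among real ones is the idea of sample amplification (Axelrod et al., 2020). Extracting a sign from an unordered pair follows von Neumann (1951). The determinant argument is that of rarely switching bandit algorithms (Abbasi-Yadkori et al., 2011), and the shifted grid is subtractive dither (Ziv, 1985).

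## 5 CONCLUSION

We asked whether an agent has to hear in order to collect the value of hearing. With a known voice law, a shared seed and a fixed state, about $1/\varepsilon$ captions collect all but $\varepsilon$ of it at any horizon, up to factors polynomial in $k$ and $\log(1/\varepsilon)$. When the state can move, the worst-case number grows with the total contrast, even while the ceiling stays small. In this model, a need for unboundedly many captions about a bounded set of states arises only from changes in the user's state.

## A PROOFS

We use two elementary tools. First, let $\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_t$. Both $\exp\sum(\xi_t-2\bar\xi_t)$ and $\exp\sum(\bar\xi_t/2-\xi_t)$ are supermartingales. By Markov's inequality, each of
$$\sum\xi_t\le2\sum\bar\xi_t+\log\tfrac1\eta,\qquad\sum\bar\xi_t\le2\sum\xi_t+2\log\tfrac1\eta\tag{3}$$
holds with probability at least $1-\eta$.

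Second, in any dimension,
$$\int g(y)|\langle u,y\rangle|\,dy\le\sqrt2\|u\|_2,\qquad\int\big|g_\lambda(y)-g(y)(1+\langle\lambda,y\rangle)\big|\,dy\le4\|\lambda\|_2^2\quad\text{if }\|\lambda\|_2^2\le\tfrac12.\tag{4}$$
The first bound is Cauchy–Schwarz. For the second, put $\beta=\prod(1-\lambda_i^2)\ge1-\|\lambda\|_2^2$ and $W=\langle\lambda,y\rangle$. Then $|\beta e^W-1-W|\le(e^W-1-W)+(1-\beta)e^W$, and the right side has mean $2(1/\beta-1)$ under $g$.

### A.1 The reserve

*Proof of Lemma 1.* We have $g(y-s)\le g(y)e^{\langle\operatorname{sign}y,s\rangle}$, and $e^u\le1+u+u^2$ for $|u|\le1$. Since $s$ is centered, $\sum_zf(z)g(y-s(z))\le(1+v)g(y)$. This is the first claim.

For the second, use induction on $m$, for all sequences of requests at once. The case $m=0$ is trivial. Let
$$Z_t=\mathbb E_{f_t}e^{\langle\lambda,s_t\rangle},\qquad u_t=\prod_{i\le t}\frac{Z_i}{1+v_i},\qquad\Pi_t=\prod_{i\le t}f_{i,\lambda}(\tilde z_i).$$
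Jensen's inequality gives $Z_t\ge1$, so $u_T\ge e^{-2}$. Let $\nu_t$ be the law of $s_t(z)$ for $z\sim f_{t,\lambda}$. Multiplying (1) by $g_\lambda(y)$ gives the identity
$$g_\lambda(y)\,\frac{f_t(z)g(y-s_t(z))}{(1+v_t)g(y)}=\frac{Z_t}{1+v_t}\,f_{t,\lambda}(z)\,g_\lambda(y-s_t(z)).\tag{5}$$

By (5), on the event that the first account gives the answers $\tilde z_1,\dots,\tilde z_t$, its remaining value has density $\Pi_tu_tg_\lambda$. Summing (5) over $z$ shows that, on the event that it gives the first $t-1$ answers and then freezes, its density is
$$\Pi_{t-1}\,(u_{t-1}g_\lambda-u_t\,\nu_t*g_\lambda)\ge0.$$
Repayment convolves this with $\nu_1*\dots*\nu_{t-1}$. Writing $\Phi_t=u_t\,\nu_1*\dots*\nu_t*g_\lambda$, the result is $\Pi_{t-1}(\Phi_{t-1}-\Phi_t)$. If the account never freezes, the result is $\Pi_T\Phi_T$.

After a freeze at $t$, the other accounts serve requests $t,\dots,T$ and are repaid with the real voices of those requests. These accounts and voices are independent of everything the first account used. Let $\mu_t$ be the measure of the lemma for that smaller problem. By induction $\mu_t\le(\Pi/\Pi_{t-1})g_\lambda^{\otimes(m-1)}$. Hence
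$$\mu=\sum_{t=1}^T\Pi_{t-1}(\Phi_{t-1}-\Phi_t)\otimes\mu_t+\Pi\,\Phi_T\otimes g_\lambda^{\otimes(m-1)}\le\Pi\,\Phi_0\otimes g_\lambda^{\otimes(m-1)},$$
and $\Phi_0=g_\lambda$. Since $\Phi_t$ has mass $u_t$, the induction hypothesis also gives $\mu$ mass at least $\Pi\,[1-(1-u_T)(1-e^{-2})^{m-1}]$. Finally, $1-u_T\le1-e^{-2}$. □

### A.2 Estimates for the scheme

The *charge* of a turn is $1$ for a report, the price for a borrow, and $0$ for a save. The number of captions is at most the total charge, plus the number of enlargements, plus one. Sums over turns stop when the scheme gives up.

**Lemma A.1 (One turn).** *At every turn,*
$$\sum_{z,z'\in F}p_1(z)\,p_1(z'\mid F)\,\|\ell(z)-\ell(z')\|_2^2\le16kd_t,\tag{6}$$
$$\bar p(Q^c)\le12k^3d_t+8kn\varphi_t.\tag{7}$$
*Under every state, the conditional mean of the charge is also at most the right side of (7).*

*Proof.* For $u\in[2^{-1/2},2^{1/2}]$ we have $|\log u|\le\sqrt2|u-1|$. So on $F$, $p_1\ell_x^2\le8(\sqrt{p_x}-\sqrt{p_1})^2$, and $\sum_Fp_1\|\ell\|_2^2\le8kd_t$. The mean squared distance between two independent copies of a vector is at most twice its second moment. This gives (6).

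Off $F$, $\max_xp_x\le12(\sqrt{\max_xp_x}-\sqrt{\min_xp_x})^2$. Summing over pairs of states gives $\bar p(F^c)\le12k^3d_t$.

On $F$ we have $p_x\le2p_1$, and $\|r\|_1^2\le n\|r\|_2^2=n|\ell-\ell(z^\circ)|_\Gamma^2$. On $F\setminus Q$ we have $1\le4\min\{1,\|r\|_1^2\}$. The price satisfies $v\le4\mathbb E_f\|r\|_1^2$. Therefore
$$p_x(F\setminus Q)+p_x(Q)\,v\le8\sum_Fp_1\min\{1,\|r\|_1^2\}\le8n\varphi_t.$$
Both remaining claims follow. □

**Lemma A.2 (Few enlargements).** *There are at most $K=16k\kappa^{-2}\log(1/\eta)$ enlargements, so $n\le k(K+1)$. At all times $\|\lambda_x\|_2\le\frac14$.*

*Proof.* Always $\Gamma\succeq\eta^2I$. At an enlargement $\operatorname{tr}(\Gamma^{-1}M)\ge1$, and hence $\operatorname{tr}M\ge\eta^2$. Rounding moves $\kappa M^{1/2}$ by at most $k\zeta\le\kappa\eta/2$ in Frobenius norm. Thus
$$\|\Gamma^{-1/2}B'\|_{\rm F}\ge\kappa/2,\qquad\|B'\|_{\rm F}^2\le4\kappa^2\operatorname{tr}M.\tag{8}$$
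The traces of the matrices $M$ sum to at most $1$, so $\operatorname{tr}\Gamma\le k\eta^2+4\kappa^2\le\frac1{16}$. This bounds $\|\lambda_x\|_2$ and gives $\det\Gamma\le1$. The determinant starts at $\eta^{2k}$. By (8), each enlargement multiplies it by at least $1+\kappa^2/4$. □

**Lemma A.3 (Enlargement is accurate).** *Fix the state $\theta$. Given the ordered pairs, the stored signs are independent with $\mathbb E\sigma_i=\tanh b_{i\theta}$. After averaging over them, (2) is within total variation $O(\operatorname{tr}M)$ of $g_\Lambda$, where $\Lambda$ consists of $m$ copies of $B'^\top e_\theta$.*

*Proof.* Given $(z^+,z^-)$, the odds that $z^+$ is the real voice are $p_\theta(z^+)p_1(z^-)/(p_\theta(z^-)p_1(z^+))=e^{2b_\theta}$. Nothing depends on a sign until it is used in (2). This proves the first claim.

Let $O$ be the matrix with columns $M^{-1/2}b_i$. Then $OO^\top$ is a projection, $U=O\sigma$, and $O(b_{i\theta})_i=M^{1/2}e_\theta$. Since $|\tanh u-u|\le|u|^3$ and $\operatorname{tr}M\le1$,
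$$\|\mathbb EU-M^{1/2}e_\theta\|_2\le\operatorname{tr}M,\qquad\|\kappa\,\mathbb E\hat U-\Lambda\|_2\le\sqrt m\,(\kappa\operatorname{tr}M+k\zeta)\le2\operatorname{tr}M.$$
By (8), $\|\Lambda\|_2^2\le\frac12\operatorname{tr}M$. So (4) puts $g(y)(1+\kappa\langle\mathbb E\hat U,y\rangle)$ within $O(\operatorname{tr}M)$ of $g_\Lambda$ in $L^1$.

It remains to bound the effect of clipping. Let $W=\kappa\langle\hat U,y\rangle$, with $y\sim g$ independent of $U$. Each $U_j$ has mean at most $1$ in absolute value and variance at most $1$, so $\mathbb EW^2\le4mk\kappa^2\le1$. The event $|W|>1$ requires $\|U\|_\infty>m$ or $\|y\|_\infty>m$. By Hoeffding's inequality its probability is at most $2ke^{-(m-1)^2/2}+mke^{-m}\le\eta^4$. Cauchy–Schwarz gives $\mathbb E|W-\operatorname{clip}W|\le\eta^2\le\operatorname{tr}M$. □

### A.3 A fixed state

*Proof of Proposition 1.* Fix the state $\theta$ and a policy. A caption contains $\mathrm{poly}$ numbers, each specified by $O(\log(m/\zeta))$ bits, which proves the claim on length.

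The *record* consists of the state, the transcript, the synthetic voices, the case taken at each turn, and the ordered pairs of the saves. It determines $B$, the requests and the times of settlement. It omits the accounts, the signs and the real voices of borrowed turns. An *epoch* is the stretch between two settlements, and we count the end of the conversation as a settlement. We compare three runs.

- Run 1 is the scheme.
- Run 2 is the scheme with $\tilde z_t=z_t$ at every report.
- Run 3 is Run 2 with an ideal reserve. A borrow draws $\tilde z_t$ directly from $p_\theta(\cdot\mid Q)$. At the start and after each settlement, the accounts are drawn afresh from $g_{\lambda_\theta}$. This run gives up only through the cap or the limit on $\sum\|b\|_2^2$, and afterwards it draws voices from (9) below.

*Step 1: Run 3 is close to hearing.* In Run 3 the voice has probability $p_\theta(z)$ off $F$, and
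$$(1-\eta)p_\theta(z)+\eta\,p_\theta(F)\,p_1(z\mid F)\qquad(z\in F).\tag{9}$$
Under $p_\theta(\cdot\mid F)$ the ratio $p_1/p_\theta$ has mean $p_1(F)/p_\theta(F)\ge\frac12$. Its variance is at most its mean squared distance from $1$. So the $\chi^2$ divergence of this law from $p_\theta$ is at most
$$4\eta^2\sum_F\frac{(p_1-p_\theta)^2}{p_\theta}\le24\eta^2d_t.$$
The acts and words have the same conditional laws as under hearing. The chain rule for relative entropy and Pinsker's inequality bound the distance by $\eta\sqrt{12D}$.

*Step 2: there are few captions.* Let $\xi_t=\min\{1,|b|_\Gamma^2\}$ at a save, and $\xi_t=0$ otherwise. The $\xi_t$ sum to at most $2$ between enlargements, so $\sum\xi_t\le2(K+1)$. Since $p_\theta\ge p_1/2$ on $F$, and $\varphi_t$ is a minimum over $z^\circ$,
$$\bar\xi_t=\eta\sum_{z,z'\in F}p_\theta(z)p_1(z'\mid F)\min\{1,\tfrac14|\ell(z)-\ell(z')|_\Gamma^2\}\ge\frac\eta8\,\varphi_t.$$
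In each run, therefore, $\mathbb E\sum\varphi_t\le\mathrm{poly}/\eta$. By the second bound in (3), also $\sum\varphi_t\le\mathrm{poly}/\eta$ with probability at least $1-\eta$. By Lemma A.1 and the first bound in (3), the total charge is at most $\mathrm{poly}/\eta$ with probability at least $1-2\eta$. Choose $N$ to exceed this bound plus $K+1$.

By (6), $\mathbb E\sum\|b\|_2^2\le8k\eta D$. So Run 3 gives up with probability at most $2\eta+8k\eta D$.

*Step 3: Runs 1 and 2 are close.* Among voices with the same description, $p_\theta/\bar p$ varies by at most $\zeta$. A report therefore changes the law of one turn by at most $\zeta\,\bar p(Q^c)$, and its real voice is not used again. By (7) and Step 2, the expected sum of these errors is at most $\zeta\cdot\mathrm{poly}/\eta\le\mathrm{poly}\cdot\eta^2$.

*Step 4: Runs 2 and 3 are close.* By (4), their initial accounts differ by at most $2m\eta$ in total variation. Next consider the hybrid that follows Run 3 through its $j$th settlement and Run 2 afterwards. Consecutive hybrids differ in one epoch, which both begin with ideal accounts. Afterwards they apply the same kernel to the record, the accounts and the stored signs. It is enough to compare the laws of these three at the end of that epoch.

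Fix a possible record $\omega$ of the epoch. Every entry other than a borrowed answer has a conditional law that depends only on the record so far. These entries contribute the same factor to the probability of $\omega$ in both runs. The real voices of the borrowed turns are independent, with laws $p_\theta(\cdot\mid Q)=f_{\lambda_\theta}$, and they affect nothing before repayment. The prices along $\omega$ sum to at most $2$.

Apply Lemma 1 to each $\omega$, multiply by the common factor, and sum over $\omega$. The laws of the record and the repaid accounts differ by at most $(1-e^{-2})^m\le(\eta/D)^8$. Given the record, the signs are independent of these accounts and have the same law in both runs.

An enlargement adds an error $O(\operatorname{tr}M)$, by Lemma A.3. Rounding to a uniformly shifted grid adds to the accounts an independent vector uniform on $[-\zeta/2,\zeta/2]^{mn}$. Each partial derivative of $g_\lambda$ has $L^1$ norm at most $2$, so rounding costs at most $mn\zeta$. Since $\|\lambda_\theta\|_2\le\frac14$, some coordinate exceeds $m$ in absolute value with probability at most $2mne^{-3m/4}$.

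There are at most $N+1$ epochs, and $\mathbb E\sum\operatorname{tr}M\le8k\eta D$ in Run 3. Adding all these errors and the probability that Run 3 gives up yields $\mathrm{poly}\cdot\eta$. Steps 1, 3 and 4 together prove the proposition. □

*Proof of Theorem 1.* Work in stages, with a set of live states that initially contains all $k$. Let $D_0=2k^2\log(2k^2/\varepsilon)$. A stage ends when its total contrast, computed over live states, first reaches $D_0$. In each stage run a fresh copy of the scheme on the live states, with $D=D_0+2$ and $\eta=\varepsilon/(k\log(2/\varepsilon))^{C'}$. For a large absolute $C'$, Proposition 1 gives the stage an error of at most $\varepsilon/(2k)$, conditionally on its past, whenever $\theta$ is live.

Write $d_t^{ij}=\sum_z(\sqrt{p_{t,i}}-\sqrt{p_{t,j}})^2$. At the end of a stage some live pair has $\sum_td_t^{ij}\ge D_0/k^2$. The captioner removes whichever of the two gives the stage's real voices the smaller likelihood, breaking ties arbitrarily, and announces this in a caption. When one state remains, the synthesizer draws from that state's voice law.

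Under $\theta$, for every live $j$, the product
$$\prod_t\sqrt{p_{t,j}(z_t)/p_{t,\theta}(z_t)}\;e^{d_t^{\theta j}/2}$$
over the turns of the stage is a nonnegative supermartingale. If $\theta$ is removed in a comparison with $j$, this product is at least $e^{D_0/(2k^2)}=2k^2/\varepsilon$. By Markov's inequality and a union bound over $j$ and the stages, $\theta$ is ever removed with probability at most $\varepsilon/2$.

Fix an event for the whole conversation. Let $V$ be its conditional probability under real hearing, as a function of $\theta$ and the conversation so far. Evaluate $V$ along the conversation with synthetic voices. Over a stage in which $\theta$ is live, its expected change is at most $\varepsilon/(2k)$ in absolute value. When $\theta$ alone is live, the expected change is zero. After a removal of $\theta$, the remaining change is at most $1$. The total error is therefore at most $\varepsilon$.

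There are fewer than $k$ stages. The cap limits each to $N+2$ captions, whether or not $\theta$ is live. This gives the stated bounds. □

### A.4 A moving state

*Proof of Theorem 2.* Run the scheme once, with a coin that always shows tails. There are no saves, so $B=\eta I$ and $n=k$ throughout. In this proof $\mathrm{poly}$ means at most $C(k+m)^C$. Assume $\tau:=2\eta m^2\le1$.

By (6), $\varphi_t\le16kd_t/\eta^2$. Lemma A.1 and (3) then allow a cap $N=\mathrm{poly}\cdot D/\eta^2$ that is reached with probability at most $\eta$.

Define the three runs as before, with all states in the record. Run 3 now draws a borrowed voice from $p_{x_t}(\cdot\mid Q)$, and draws fresh accounts with the parameter of the current state. It starts from $g$, as Run 2 does. Its conversation has exactly the law of real hearing. Reports, rounding, oversized coordinates and the cap contribute $\mathrm{poly}\cdot\eta$ in total, by the estimates in Steps 3 and 4.

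It remains to compare an epoch of Run 2 with an epoch of Run 3, both begun with accounts of law $g_{\lambda^\circ}$. Call the epoch *steady* if $\lambda_{x_t}=\lambda^\circ$ at each of its turns. In Run 3 the expected number of unsteady epochs is at most $J+1$, counting the first.

Let $R_2$ and $R_3$ be the laws of the two epochs when the accounts and all voices of borrowed turns are drawn with parameter $0$. Under $R_2$ the answers still come from rule (1), and the epoch stops at a default. All other entries of the record keep their conditional laws. The true laws have the following densities with respect to $R_2$ and $R_3$:
$$L=\prod_{j=1}^m\frac{g_{\lambda^\circ}}{g}(y^j)\prod_t\frac{f_{t,\lambda_{x_t}}}{f_t}(z_t),\qquad L'=\prod_{j=1}^m\frac{g_{\lambda'}}{g}(y'^j)\prod_t\frac{f_{t,\lambda_{x_t}}}{f_t}(\tilde z_t).$$
Here $t$ ranges over borrowed turns, $y^j$ and $y'^j$ are the initial and final accounts, and $\lambda'$ belongs to the last state. In Run 2 without default,
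$$\sum_jy^j+\sum_ts_t(z_t)=\sum_jy'^j+\sum_ts_t(\tilde z_t).$$
Hence $L=L'$ on steady epochs.

For $1\le|q|\le1/(2\eta)$, the $q$th moment of an account's factor is at most $e^{4q^2\eta^2}$. It equals $(1-\eta^2)^q/(1-q^2\eta^2)$, or $1$ if the parameter is $0$. The conditional $q$th moment of a voice's factor is at most
$$(1+q^2\eta^2v_t)(1+\eta^2v_t)^{|q|}\le e^{2q^2\eta^2v_t}.$$
The prices sum to at most $2$. Taking $q=\pm1/(2\eta m)$ gives $\mathbb E_{R_2}L^q\le2$ and $\mathbb E_{R_3}L'^q\le2$. Since $|q|\ge2$, both second moments are at most $2$. Moreover $|\log L|>\tau$ and $|\log L'|>\tau$ each have probability at most $4e^{-m}$ under the respective law.

Let $E$ be the event that there is no default and $|\log L|,|\log L'|\le\tau$. Apply Lemma 1 with $\lambda=0$ to each record. It shows that the law of the record and final accounts under $R_2$, restricted to $E$, is dominated by $R_3$. It also gives
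$$1-R_2(E)\le(\eta/D)^8+8e^{-m}\le9(\eta/D)^8.$$

Restrict the measures $L\,dR_2$ and $L'\,dR_2$ to $E$, and project them onto the record and final accounts. They are dominated by the true laws of Runs 2 and 3 respectively. By Cauchy–Schwarz and the second moments, each misses mass $O((\eta/D)^4)$. They agree on steady epochs, and elsewhere $|L-L'|\le7\tau L'$. The distance for one epoch is thus
$$O\big(\tau\,\mathbb P_{\text{Run 3}}(\text{unsteady})+(\eta/D)^4\big).$$

Summing over the hybrids gives total error $\mathrm{poly}\cdot J\eta$. Take $\eta=\varepsilon/(kJ\log(2D/\varepsilon))^{C'}$ with $C'$ a large absolute constant. Then $\tau\le1$, the error is at most $\varepsilon$, and the number and length of the captions are as stated. □

### A.5 The lower bounds

In both examples the words are constant. Let $a^\circ_{t+1}$ be the act the agent would take if the captioner were silent at turn $t$. It is determined by the earlier captions, the seed and the agent's own coins. The actual act equals it unless turn $t$ has a caption.

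*Proof of Theorem 3(a).* There are $k-1$ phases of $n\ge4$ turns, so $H=(k-1)n$. Put $\gamma=n^{-1/2}$. State $0$ has prior $\frac12$, and each state $i\in\{1,\dots,k-1\}$ has prior $1/(2(k-1))$. Given the state, voices are independent signs. They are uniform, except that in state $i$ the voices of phase $i$ have mean $\gamma$. The information they carry is at most the average relative entropy from their law in state $0$, which is at most $n\gamma^2/2=\frac12$.

Acts are forecasts in a finite subset of $[0,1]$ containing the values $a^*$ below. The payoff is one minus a loss. In state $0$ the loss is the average of $a_{t+1}^2$ over all turns. In state $i$ it is the average of $(1-a_{t+1})^2$ over phase $i$.

Let $L_t=\prod(1+\gamma z_s)$, over the turns $s\le t$ of the current phase. The expected loss is
$$\frac1{2H}\sum_t\mathbb E_0\big[a_{t+1}^2+L_t(1-a_{t+1})^2\big].$$
The best hearing policy plays $a^*_{t+1}=L_t/(1+L_t)$. Any agent's excess loss is at least $\frac1{2H}\sum_t\mathbb E_0(a_{t+1}-a^*_{t+1})^2$.

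Let $L$ be the product without its factor for turn $t$. In state $0$, $\log L$ has mean in $[-1,0]$ and variance at most $2$. So $|\log L|\le4$ with probability at least $\frac34$. On that event the two equally likely values of $a^*_{t+1}$ differ by at least
$$\frac{2\gamma L}{(1+L)^2}\ge2c_1\gamma,\qquad c_1=e^{-4}/4.$$
The silent forecast is chosen without $z_t$, so it misses $a^*_{t+1}$ by at least $c_1\gamma$ with probability at least $\frac38$.

Suppose the expected number of captions is at most $H/8$. In state $0$ it is then at most $H/4$, and the excess loss is at least $\frac{c_1^2}{2n}(\frac38-\frac14)=c_1^2/(16n)$. Take $n$ to be the largest integer strictly below $c_1^2/(16\varepsilon)$. This excess is greater than $\varepsilon$, so more than $H/8=\Omega(k/\varepsilon)$ captions are needed. □

*Proof of Theorem 3(b).* Let $\gamma=12\varepsilon\le\frac12$ and $H=\lfloor D/(2\gamma^2)\rfloor$. The states are independent across turns. Each equals $+1$ or $-1$ with probability $1/(2H)$ apiece, and $0$ otherwise. The state thus changes at most twice in expectation. The voice is a sign with mean $\gamma x_t$. Then $d_t\le2\gamma^2$, and all the voices together carry at most $\gamma^2$ nats.

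Acts are signs. If exactly one turn $t$ has $x_t\ne0$, the payoff is $(1+a_{t+1}x_t)/2$. Otherwise it is $\frac12$.

Unconditionally the voices are independent uniform signs. Given the voices, the states are independent of one another and of the acts, with $\mathbb P(x_t=\pm1\mid z)=(1\pm\gamma z_t)/(2H)$. The expected payoff is therefore
$$\frac12+\frac\gamma{2H}\Big(1-\frac1H\Big)^{H-1}\sum_t\mathbb E[a_{t+1}z_t].$$
A hearing policy makes the sum equal to $H$. For a text agent $\mathbb E[a^\circ_{t+1}z_t]=0$, so the sum is at most twice the expected number of captions. With at most $H/4$ captions in expectation, the agent loses at least $\gamma/(4e)>\varepsilon$. Hence more than $H/4=\Omega(D/\varepsilon^2)$ captions are needed. □
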